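\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\xhdr}[1]{\paragraph{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{On Consistency, Tiers, and Probability Weighting in\\ Allocation Policies with Uncertain Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Policies that allocate uncertain harms or benefits often sort people into a few tiers, with one lottery for each tier. Heidari, Barocas, Kleinberg and Levy derived this pattern from probability weighting for a single kind of harm. They left open the case of several levels of harm, and the relation of the pattern to distributive justice. We show that tiers arise without any model of perception. Consider an anonymous rule, defined for all finite populations and all supplies, that assigns lotteries over $d+1$ outcomes. Suppose that it is \emph{consistent}, meaning that it agrees with itself on subgroups, and Lipschitz in the supply for each population. We prove that it places all but at most $d$ people in at most $\tau+d$ tiers, where $\tau$ is the number of types of people. Both bounds are sharp, and no objective function is assumed.

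For countably many types, we then connect consistency back to probability weighting. With two outcomes, a rule is consistent and continuous if and only if it is the unique minimizer of total perceived harm for some priorities and continuous weighting functions, not necessarily inverse S-shaped. This is a counterpart of Young's theorem without equal treatment of equals. With ranked levels of harm, every consistent and monotone rule minimizes a rank-dependent perceived harm. Conversely, every such objective is minimized by a consistent and monotone rule, up to an additive error that does not grow with the population.
\end{abstract}

\section{Introduction}

When a public burden cannot be avoided, or a public benefit cannot be given to everyone, institutions often hand out chances. A draft board could give every registrant a different probability of being called, and a wildlife agency could give every applicant different odds of a hunting permit. In practice, such institutions tend to use a handful of categories. Some people are exempt while others enter a lottery, or some are guaranteed a place while others draw for what remains.

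Heidari, Barocas, Kleinberg and Levy \cite{HBKL} proposed an explanation. People perceive a probability $p$ as a distorted value $w(p)$, where $w$ is first concave and then convex. A policymaker who minimizes the total perceived harm $\sum_i w(p_i)$, with the expected harm $\sum_i p_i$ held fixed, will use at most two tiers, with at most one person left over. The same holds when maximizing perceived benefit. Those authors suggest that the link between tiers and probability weighting is fundamental. They also ask what happens with several levels of harm, and what underlies the agreements and conflicts between their optimal policies and principles of distributive justice. This paper treats these three questions together.

\xhdr{Judging a policy by its parts}
An institution usually needs a \emph{rule}, which says what to do for each population and each amount of harm. Two requirements on a rule have a long history in fair division \cite{BY,Young}. The first is \emph{consistency}. If a national board applies the rule, and a local board applies the same rule to its own registrants and their total share, then the two boards should reach the same answer. The second is \emph{continuity}: a small revision of the quota should cause only a small revision of people's chances.

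The classical theory adds a third requirement, that identical people be treated identically. The policies that motivate \cite{HBKL} violate it, since they place otherwise equal people in different tiers. We keep only anonymity. The rule says how many people of each type receive each lottery, and an arbitrary device, such as birthdays, settles who they are.

\xhdr{A stylized example}
Suppose that a million identical people face three outcomes: exemption, reserve duty and active duty. The expected number of people with each outcome is fixed. A rule could meet these quotas with a million different lotteries, and neither consistency nor continuity appears to say anything about that number.

We show that a consistent rule that is Lipschitz in the quotas uses at most \emph{five}. After at most two people are set aside, everyone else falls into at most three tiers. With two outcomes the bounds are one person and two tiers, which is the pattern found in \cite{HBKL}.

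\xhdr{What the analysis explains}
We do not argue that institutions ought to use tiers. Our aim is to identify what produces them. Tiers can come from procedural requirements that make no reference to psychology, so their presence alone is weak evidence of distorted perception. Yet the procedural and behavioral accounts are close. For a single kind of harm, every consistent and continuous rule acts \emph{as if} it minimized a sum of weighted probabilities. The distinctive prediction of an inverse S-shaped weighting function concerns where the tiers lie.

\xhdr{Plan of the paper}
Section~\ref{sec:overview} describes the results and earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:tiers} proves the bound on tiers. Sections~\ref{sec:binary} and~\ref{sec:ranked} relate consistent rules to perceived harm, for one level and for many levels of harm. Section~\ref{sec:conclusion} lists open questions.

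\section{Consistency and Probability Weighting}\label{sec:overview}

\xhdr{Tiers without an objective}
Our main result, Theorem~\ref{thm:tiers}, allows any $d+1$ outcomes, ranked or not. People may have \emph{types}, which can record priorities, needs or preferences. A tier is a group of people with the same type and the same lottery, so $\tau$ types need at least $\tau$ tiers. The theorem says that a consistent Lipschitz rule uses at most $d$ more, after at most $d$ people are set aside. The Lipschitz constant may depend on the population in any way.

There is no objective to improve, so the exchange arguments of \cite{HBKL} are unavailable. We use an identity instead. Replicate a population $m$ times, apply the rule, evaluate any continuous statistic on a random subgroup with the original composition, and integrate over all supplies. The result is a \emph{polynomial} in $m$, and a nonzero polynomial cannot tend to zero. However, the set of supplies has volume $O(m^d)$, and a random subgroup contains $d+1$ exceptional people with probability $O(m^{-d-1})$. This limits the number of exceptional people. A packing argument then limits the number of tiers.

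\xhdr{Recovering the objective}
Theorems~\ref{thm:binary} and~\ref{thm:ranked} say when such rules come from probability weighting. Both assume countably many types and allow weighting functions of any continuous increasing shape. Table~\ref{tab:summary} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{|p{0.19\textwidth}|p{0.23\textwidth}|p{0.48\textwidth}|}
\hline
Outcomes & Assumptions & Conclusion\\ \hline
Any $d+1$ \newline (Theorem~\ref{thm:tiers}) & Consistent, Lipschitz & At most $\tau+d$ tiers and at most $d$ other people. Both bounds are sharp.\\ \hline
Two \newline (Theorem~\ref{thm:binary}) & Consistent, continuous; countably many types & These are exactly the rules that uniquely minimize total perceived harm for some priorities and weighting functions.\\ \hline
$d+1$ ranked levels \newline (Theorem~\ref{thm:ranked}) & Consistent, monotone; countably many types & Each rule minimizes a rank-dependent perceived harm. Each such objective is minimized by one of these rules, up to one person's worth of error.\\ \hline
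\end{tabular}
\caption{Results for anonymous rules defined on all finite populations. Here $\tau$ is the number of types present.}
\label{tab:summary}
\end{table}

\xhdr{Implications for inverse S-shaped weighting}
Theorem~\ref{thm:tiers} does not contain the theorems of \cite{HBKL}. For a smooth inverse S-shaped $w$, no consistent and continuous rule is always exactly optimal. For identical people and two outcomes, however, exactly one such rule has an excess perceived harm that stays bounded as the population grows. It extends to an explicit rule for any number of ranked levels, with the same guarantee, and it depends on $w$ through a single number (Corollary~\ref{cor:inverseS}).

\xhdr{Prior work}
The closest precedent is Young's theorem \cite{Young} on dividing one resource according to claims. A rule is continuous, consistent and treats equals equally if and only if it minimizes a symmetric, separable, strictly convex objective. Kaminski \cite{Kaminski} and Flores-Szwagrzak and {\O}sterdal \cite{FO} extend this theory to wider domains while keeping equal treatment. Stovall \cite{Stovall} lets the rule depend on people's names and assumes monotonicity in the supply, which does not follow from his other axioms \cite{LZ}.

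In Theorem~\ref{thm:binary}, equals may be treated unequally, yet monotonicity is derived and equals share one weighting function, which may be nonconvex. We borrow two devices from Young: replicating a person to prove monotonicity, and integrating the inverse of a schedule to obtain an objective. The new work concerns the ranges in which equals are separated. We know of no earlier bound like Theorem~\ref{thm:tiers}.

For optimization problems, the idea that $d$ constraints leave at most $d$ exceptional agents is familiar from the Shapley--Folkman lemma \cite{Starr,AE}. The error bound in Theorem~\ref{thm:ranked} is of this standard kind; its point is that one consistent rule attains it for all supplies and severities. A discrete relative of our model is Sturmfels's study \cite{Sturmfels} of rules that select one lattice point from each fiber of a linear map, with the selected set closed downward. He relates these rules to polyhedral subdivisions and shows that they need not come from an objective. There the set of possible entries is finite from the start, whereas our lotteries range over a continuum. Our proof also uses Almgren's multiple-valued maps, as presented by De Lellis and Spadaro \cite{DS}, and an expansion modeled on Minkowski's mixed volumes.

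Rank-dependent weighting is due to Quiggin \cite{Quiggin}, and a standard inverse S-shaped family to Prelec \cite{Prelec}. Work on lottery design \cite{AOK} and risk sharing \cite{GRW} takes such preferences as given and computes optima. Here the rank-dependent objective is derived from properties of the rule.

\section{Model}\label{sec:model}

There are $d+1\ge 2$ outcomes, numbered $0,\dots,d$. A \emph{lottery} is a point $x=(x^0,\dots,x^d)$ of the probability simplex $\Delta$. For volumes and Jacobians we use the coordinates $x^1,\dots,x^d$.

Let $\Theta$ be a nonempty set of types. A \emph{population} $P$ is a nonempty finite multiset of types, with $n=|P|$ people. A \emph{supply} is a vector $r\in n\Delta$, giving the expected number of people who receive each outcome. An \emph{allocation} for $(P,r)$ is a multiset of $n$ \emph{entries} $(\theta_i,x_i)$ whose types form $P$ and whose lotteries satisfy $\sum_i x_i=r$. The distance between two allocations to the same population is the minimum of $\max_i|x_i-x_i'|$ over all type-preserving matchings.

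A \emph{rule} $F$ gives one allocation $F(P,r)$ for every population and every supply. We call these allocations \emph{selected}. Rules are anonymous because allocations are multisets. A rule is
\begin{itemize}
\item \textbf{consistent} if every nonempty sub-multiset of a selected allocation is selected, for its own population and supply;
\item \textbf{continuous} if $F(P,\cdot)$ is continuous for each $P$;
\item \textbf{Lipschitz} if $F(P,\cdot)$ is Lipschitz for each $P$, with a constant that may depend on $P$.
\end{itemize}
We use two facts repeatedly. Selected allocations with the same population and supply are equal. Under continuity, a limit of selected allocations to a fixed population is selected.

\xhdr{Ranked harms and perceived harm}
In Sections~\ref{sec:binary} and~\ref{sec:ranked}, higher outcomes are worse. Write $X_i^j=\sum_{k\ge j}x_i^k$ for the probability that person $i$ suffers level $j$ or worse, and let $R^j=\sum_{k\ge j}r^k$. A rule is \textbf{monotone} if, whenever $R\le R'$ coordinatewise, the allocations $F(P,r)$ and $F(P,r')$ have a type-preserving matching with $X_i\le X_i'$ for every $i$. This is a solidarity requirement in the spirit of \cite{MR}: nobody gains when the total burden becomes worse.

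A \emph{weighting function} is a continuous, strictly increasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Given weighting functions $w_\theta$, priorities $t_\theta>0$ and severities $0=v_0<v_1<\dots<v_d$, the \emph{total perceived harm} of an allocation is
\begin{equation}\label{eq:harm}
H=\sum_{i=1}^n t_{\theta_i}\sum_{j=1}^d (v_j-v_{j-1})\,w_{\theta_i}(X_i^j).
\end{equation}
For $d=1$ we take $v_1=1$ and write $p_i=x_i^1$. Then $H=\sum_i t_{\theta_i}w_{\theta_i}(p_i)$, which for a common $w$ is the objective of \cite{HBKL}.

\section{Tiers in Consistent Lipschitz Allocations}\label{sec:tiers}

The bound on tiers rests on two lemmas. Proofs not given in the text appear in the appendix.

A Lipschitz map into $Q$-element multisets need not split into $Q$ continuous functions. Its domain can, however, be partitioned into countably many measurable pieces, on each of which it is given by $Q$ Lipschitz functions \cite[Lemma~1.1]{DS}. We call these its \emph{branches}. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Sums over branches, such as the one below, are therefore well defined almost everywhere.

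\begin{lemma}\label{lem:degree}
Let $U$ be a Lipschitz map from $\Delta$ to $Q$-element multisets in $\Delta$, with branches $u_1,\dots,u_Q$. Suppose that $\rho^j=0$ implies $u_q^j(\rho)=0$, for all $q$ and all $j\in\{0,\dots,d\}$. Then for every continuous $h:\Delta\to\R$,
\[
\int_\Delta \frac1Q\sum_{q=1}^Q h(u_q(\rho))\det Du_q(\rho)\,d\rho=\int_\Delta h(\rho)\,d\rho .
\]
\end{lemma}

Let $mP$ be the population with $m$ copies of each member of $P$. Suppose that $g$ is a function on allocations to $P$, and $B$ is an allocation to $mP$. We write $\bar g(B)$ for the average of $g$ over all subgroups of the people in $B$ whose types form $P$.

\begin{lemma}\label{lem:poly}
Let $F$ be consistent and Lipschitz, let $P$ have $n$ people, and let $g$ be a continuous function on allocations to $P$. Then
\[
I(m)=\int_{mn\Delta}\bar g\big(F(mP,r)\big)\,dr
\]
agrees, for all integers $m\ge1$, with a polynomial in $m$ of degree at most $d$.
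\end{lemma}

Call a set of people in a selected allocation \emph{replicable} if the allocation remains selected after adding any numbers of copies of their entries.

\begin{theorem}\label{thm:tiers}
Let $F$ be a consistent Lipschitz rule for $d+1$ outcomes. In every selected allocation there is a replicable set $S$ of people such that
\begin{enumerate}
\item at most $d$ people lie outside $S$;
\item the people in $S$ have at most $\tau+d$ distinct entries, where $\tau$ is the number of types in $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a population $P$ of size $n$.

\emph{Step 1: some replicable set omits at most $d$ people.}
Let $A$ be selected for $P$, with distinct entries $a_1,\dots,a_D$ of multiplicities $\mu_1,\dots,\mu_D$. For $T\subseteq\{1,\dots,D\}$, let $A_{T,M}$ be $A$ with $M$ further copies of each $a_j$, $j\in T$. By consistency, the people holding these entries form a replicable set exactly when $A_{T,M}$ is selected for every $M$. We then call $T$ replicable. Call $T$ \emph{large} if $\sum_{j\notin T}\mu_j\le d$.

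Suppose that no large $T$ is replicable. If $A_{T,M}$ is not selected, then neither is $A_{T,M'}$ for $M'>M$. There are finitely many sets $T$, so there is a single $M$ such that $A_{T,M}$ is not selected for any large $T$. By continuity, there is $\varepsilon>0$ such that no selected allocation is within $\varepsilon$ of any of these $A_{T,M}$.

Say that an entry is \emph{near} $a_j$ if it has the same type and its lottery is at distance less than $\varepsilon$. Shrink $\varepsilon$ so that no entry is near two different $a_j$. Define
\[
g(A')=\max\{0,\;1-\dist(A',A)/\varepsilon\}.
\]

Let $B$ be selected for $mP$ with $\bar g(B)>0$, and let $n_j$ count its people near $a_j$. Then $n_j\ge\mu_j$ for all $j$. Put $T=\{j:n_j\ge\mu_j+M\}$. Some sub-multiset of $B$ is within $\varepsilon$ of $A_{T,M}$, and it is selected by consistency. Hence $T$ is not large, which means that $\sum_{j\in T}\mu_j\le n-d-1$. The number of subgroups of $B$ on which $g$ is positive is therefore at most
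\[
\prod_{j=1}^D\binom{n_j}{\mu_j}\le (n+M)^n\,(mn)^{n-d-1}.
\]
At least $m^n$ subgroups have types forming $P$. So $\bar g(B)\le Km^{-d-1}$, where $K$ does not depend on $m$ or $B$. It follows that
\[
0\le I(m)\le Km^{-d-1}(mn)^d\vol(\Delta)\longrightarrow 0 .
\]
By Lemma~\ref{lem:poly}, $I(m)=0$ for all $m\ge1$. But $g(F(P,r))$ is continuous and nonnegative, and equals $1$ at the supply of $A$. Thus $I(1)>0$, a contradiction.

\emph{Step 2: the theorem holds for a dense set of supplies.}
Take any nonempty open subset of the interior of $n\Delta$. Choose a supply in it at which the number $D$ of distinct entries is largest, and surround these $D$ entries by small, well-separated neighborhoods. For $r$ in a small ball around this supply, continuity keeps the number $\mu_j$ of people in each neighborhood fixed. By the maximality of $D$, the people in the $j$th neighborhood all have the same lottery $y_j(r)$. Each $y_j$ is Lipschitz on the ball, since optimal matchings respect the neighborhoods.

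For each large $T$, the supplies in the ball at which $T$ is replicable form a relatively closed set. By Step 1 these finitely many sets cover the ball, so one of them contains an open ball $O$. Fix this $T$, and let $\tau$ be the number of types among its entries. We show that $|T|\le\tau+d$. We may assume that $T$ is nonempty.

For a vector $c\in\mathbb Z_{\ge0}^T$ and $r\in O$, let $B_c(r)$ be $F(P,r)$ with $c_j$ further copies of its $j$th entry for each $j\in T$. This allocation is selected, and its supply is
\[
f_c(r)=r+\sum_{j\in T}c_j\,y_j(r).
\]
The allocation $B_c(r)$ determines $c$, by counting the people in each neighborhood. It also determines $r=\sum_j\mu_jy_j(r)$. A selected allocation is determined by its population and supply. Hence each $f_c$ is injective on $O$, and $f_c(O)$ and $f_{c'}(O)$ are disjoint whenever $c\ne c'$ produce the same population.

The vectors $c\in\{0,\dots,M-1\}^T$ produce at most $(|T|M)^\tau$ populations, each of size at most $n+|T|M$. Therefore
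\begin{equation}\label{eq:packing}
\sum_{c\in\{0,\dots,M-1\}^T}\vol f_c(O)\le(|T|M)^\tau\,(n+|T|M)^d\vol(\Delta).
\end{equation}
On the other hand, the area formula gives
\[
\vol f_c(O)=\int_O|\det Df_c|\;\ge\;|q(c)|,\qquad\text{where } q(c)=\int_O\det Df_c .
\]
Here $q$ is a polynomial in $c$ of degree at most $d$. It is nonzero, since $q(0)=\vol O$.

The mixed finite difference of $q$ corresponding to a monomial of highest total degree is a nonzero constant. So there is $\kappa>0$ such that every integer translate of $\{0,\dots,d\}^T$ contains a point where $|q|\ge\kappa$. The left side of \eqref{eq:packing} is thus at least $\kappa\lfloor M/(d+1)\rfloor^{|T|}$. Letting $M\to\infty$ gives $|T|\le\tau+d$. For every supply in $O$, we may take $S$ to be the people whose entries are indexed by $T$.

\emph{Step 3: all supplies.}
Approach a given supply by supplies from Step 2, and label the people so that each person's lottery converges. Along a subsequence, the set $S$ is constant. Replicability passes to the limit by continuity, and the number of distinct entries in $S$ cannot increase in the limit.
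\end{proof}

\subsection{Heterogeneous Populations}

Theorem~\ref{thm:tiers} allows $d$ extra tiers for the whole population, however many types it contains. As a result, equal treatment of equals holds for almost all types even though we did not assume it.

\begin{corollary}\label{cor:equal}
Under a consistent Lipschitz rule, a selected allocation to a population with $\tau$ types has at most $\tau+2d$ distinct entries. For all but at most $2d$ types, all people of that type receive the same lottery.
\end{corollary}

Indeed, at most $d$ types have more than one entry within $S$, and at most $d$ further types have a member outside $S$.

\subsection{Examples and Discussion}

Three examples mark the limits of the theorem. The first shows that its bounds are exact. The second shows that it covers rules that no additive objective singles out. The third shows that consistency alone is insufficient.

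\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item For all $d,\tau\ge1$, some consistent Lipschitz rule selects an allocation with $\tau$ types and $\tau+2d$ distinct entries. In this allocation both bounds of Theorem~\ref{thm:tiers} must hold with equality.
\item For $d=2$ and one type, there is a consistent Lipschitz rule for which no function $V:\Delta\to\R$ makes every selected allocation the unique minimizer of $\sum_iV(x_i)$.
\item For $d=1$ and one type, some consistent, discontinuous rule selects, for every $n$, an allocation with $n$ distinct probabilities.
\end{enumerate}
\end{proposition}

\xhdr{Quotas for many outcomes}
Suppose that an agency assigns applicants to ten programs by lottery, and that an applicant's type consists of a priority class and a ranking of the programs. The agency may deliberately give different odds to applicants of the same type. If its rule is consistent and Lipschitz, it does so for at most eighteen types in any one allocation. This holds whatever its reasons and however many people apply.

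\section{Allocations of a Single Kind of Harm}\label{sec:binary}

Now let $d=1$. We identify a lottery with its probability of harm, and a supply with a number $r\in[0,n]$. Here continuity is enough, and we can describe all consistent continuous rules.

Let $C\subseteq[0,1]$ be a closed set containing $0$ and $1$. Its \emph{gaps} are the components of $[0,1]\setminus C$. The \emph{$C$-rule} for a single type is defined as follows.
\begin{itemize}
\item If $r/n\in C$, everyone receives $r/n$.
\item If $r/n$ lies in a gap $(a,b)$, everyone receives $a$ or $b$, except for at most one person whose probability lies strictly between them.
\end{itemize}
These conditions determine the allocation. As $r/n$ crosses a gap, people move from $a$ to $b$ one at a time. The $C$-rule is consistent and monotone.

Within each type, list people in nondecreasing order of probability, and call the places in these lists \emph{positions}. For a consistent continuous rule, the total received by any $k$ positions moves continuously from $0$ to $k$ as $r$ goes from $0$ to $n$. The intermediate value theorem and consistency give the following \emph{placement property}.
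\begin{quote}
Let $B$ be selected. In any larger population, choose any positions with the same types as $B$. Then these positions receive $B$ at some supply. If $B'$ is selected for the same population as $B$ and has a larger total, they receive $B'$ at some larger supply.
\end{quote}
This property yields two lemmas.

\begin{lemma}\label{lem:onetype}
Let $d=1$, and let $F$ be consistent and continuous. For each type $\theta$ there is a closed set $C_\theta$, containing $0$ and $1$, such that $F$ is the $C_\theta$-rule on populations consisting only of type $\theta$.
\end{lemma}

\begin{lemma}\label{lem:twotypes}
Let $d=1$, and let $F$ be consistent and continuous.
\begin{enumerate}
\item For each gap $G$ of $C_\theta$ and each type $\eta\ne\theta$, there is a number $y$ with the following property. Whenever a selected allocation gives someone of type $\theta$ a probability in $G$, it gives everyone of type $\eta$ the probability $y$.
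\item In every population, the probability of each position is nondecreasing in $r$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:binary}
Let $d=1$, and let $\Theta$ be countable. The following are equivalent for a rule $F$.
\begin{enumerate}
\item[(a)] $F$ is consistent and continuous.
\item[(b)] $F$ is consistent and monotone.
\item[(c)] There are priorities $t_\theta$ and weighting functions $w_\theta$ such that, for all $P$ and $r$, the allocation $F(P,r)$ is the unique minimizer of $\sum_it_{\theta_i}w_{\theta_i}(p_i)$.
\end{enumerate}
With a single type, these rules are exactly the $C$-rules.
\end{theorem}

\begin{proof}
Under (b), no matched probability changes by more than the supply does, so (a) holds. Lemma~\ref{lem:twotypes} gives the converse, and Lemma~\ref{lem:onetype} gives the last sentence.

Assume (c). Every part of a minimizer minimizes the objective for its own population and supply, so $F$ is consistent. Any allocation of $r$ can be turned into an allocation of $r'$ by moving each probability by at most $|r-r'|$. Hence limits of minimizers are minimizers, and uniqueness and compactness give continuity.

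It remains to derive (c) from (a).

\emph{Step 1: a common schedule.}
Let $Z\subseteq[0,1]^\Theta$ consist of the vectors all of whose finite restrictions are selected, with one person per type. It is compact in the product topology. By Lemma~\ref{lem:twotypes}(2), it is totally ordered by coordinatewise comparison. Choose $\gamma_\theta>0$ summing to $1$. The map $z\mapsto\sum_\theta\gamma_\theta z_\theta$ is then continuous and strictly increasing on $Z$.

This map is onto $[0,1]$. Indeed, for each finite set of types, continuity gives a selected allocation with any prescribed $\gamma$-weighted average. We take a convergent subsequence as these sets exhaust $\Theta$. In the same way, the placement property shows that every selected allocation with at most one person per type extends to an element of $Z$.

We can therefore write
\[
Z=\{(f_\theta(\lambda))_{\theta\in\Theta}:0\le\lambda\le1\},\qquad \sum_\theta\gamma_\theta f_\theta(\lambda)=\lambda,
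\]
where each $f_\theta$ is continuous and nondecreasing from $0$ to $1$.

For a gap $G=(a,b)$ of $C_\theta$, let $J_G=f_\theta^{-1}(G)=(l,h)$. By Lemma~\ref{lem:twotypes}(1), every other $f_\eta$ is constant on $[l,h]$. We call this constant $f_\eta(J_G)$. It follows that $f_\theta$ increases affinely from $a$ to $b$ on $[l,h]$. In particular, the intervals $J_G$ are pairwise disjoint, over all gaps of all types.

\emph{Step 2: every selected allocation has one of two forms.}
\begin{enumerate}
\item[(I)] For some $\lambda$ outside all the $J_G$, everyone of each type $\theta$ receives $f_\theta(\lambda)$.
\item[(II)] For some gap $G=(a,b)$ of some $C_\theta$, everyone of type $\theta$ is in $[a,b]$, at most one of them is in $G$, and everyone of each other type $\eta$ receives $f_\eta(J_G)$.
\end{enumerate}
Suppose first that people of the same type have equal probabilities. By Step 1, these are $f_\theta(\lambda)$ for a common $\lambda$. Either (I) holds, or $\lambda\in J_G$ for a gap $G$ of some $C_\theta$. In the latter case at most one person has type $\theta$, by Lemma~\ref{lem:onetype}, and (II) holds.

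Otherwise, two people of some type $\theta$ have probabilities $x<x'$. By Lemma~\ref{lem:onetype}, the people of this type are as in (II) for some gap $G=(a,b)$, and $2a<x+x'<2b$. Take any person of another type $\eta$, and consider these three people alone. At some smaller supply, the total of the first two is just above $2a$. At some larger supply, it is just below $2b$. At both supplies one of the two is in $G$, so the third person receives $f_\eta(J_G)$. By monotonicity this also holds at the original supply, and (II) follows.

\emph{Step 3: the objective.}
For $p\in C_\theta$, let $\pi_\theta(p)=\min f_\theta^{-1}(p)$. On a gap $G=(a,b)$ with $J_G=(l,h)$, we run the inverse of $f_\theta$ backwards:
\[
\pi_\theta(p)=h-(h-l)\,\frac{p-a}{b-a}.
\]
Set $W_\theta(p)=\int_0^p(1+\pi_\theta)$, $t_\theta=W_\theta(1)$ and $w_\theta=W_\theta/t_\theta$. Each $w_\theta$ is a weighting function. For $\lambda$ outside all the $J_G$,
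\begin{equation}\label{eq:sign}
\pi_\theta(p)<\lambda\ \text{ if } p<f_\theta(\lambda),\qquad
\pi_\theta(p)>\lambda\ \text{ if } p>f_\theta(\lambda).
\end{equation}
For $p\in C_\theta$, this holds because $f_\theta(\pi_\theta(p))=p$. For $p\in G$, it holds because $\pi_\theta(p)$ and $f_\theta^{-1}(p)$ both lie in the interval $J_G$, which is on one side of $\lambda$.

For any $\lambda$ and any base points $o_i\in[0,1]$, define
\[
\varphi_i(p)=\int_{o_i}^p(\pi_{\theta_i}-\lambda).
\]
With the population and supply fixed, $\sum_iW_{\theta_i}(p_i)$ differs from $\sum_i\varphi_i(p_i)$ by a constant.

If the selected allocation has form (I), use its $\lambda$ and take $o_i=f_{\theta_i}(\lambda)$. By \eqref{eq:sign}, $\varphi_i(p)>0$ unless $p=o_i$. So the allocation is the unique minimizer.

If it has form (II), put $\lambda=(l+h)/2$, $\kappa=(h-l)/2$ and $L=b-a$. Take $o_i=a$ for type $\theta$, and $o_i=f_\eta(J_G)$ for each other type $\eta$. Let $\psi$ be the function of period $L$ with
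\[
\psi(u)=\kappa u(1-u/L)\qquad(0\le u\le L).
\]
It is even, and $\psi(u)<\kappa|u|$ for $u\ne0$. It also satisfies $\psi(u)+\psi(v)\ge\psi(u+v)$, strictly unless $u$ or $v$ is a multiple of $L$. To see this, note that for $u,v\in(0,L)$ with $u+v\le L$ the difference is $2\kappa uv/L$. The other cases follow by reflection and periodicity.

The endpoints $l$ and $h$ lie outside all the intervals $J_{G'}$, so \eqref{eq:sign} applies to both. For a person of type $\eta\ne\theta$, it gives $\varphi_i(o_i+u)\ge\kappa|u|$. For type $\theta$, we have $\varphi_i(a+u)=\psi(u)$ for $0\le u\le L$, and $\varphi_i(p)\ge\kappa\dist(p,[a,b])$ outside $[a,b]$. So every allocation of the supply $r$ satisfies
\[
\sum_i\varphi_i(p_i)\;\ge\;\sum_i\psi(p_i-o_i)\;\ge\;\psi\Big(r-\sum_io_i\Big).
\]
The first inequality is tight exactly when everyone of type $\theta$ is in $[a,b]$ and everyone else is at $o_i$. Given this, the second is tight exactly when at most one person of type $\theta$ is in $G$. The minimizers are thus the allocations of form (II) for this gap, and only one of these has supply $r$.
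\end{proof}

\subsection{Examples and Discussion}

\xhdr{Four familiar policies}
The set $C=[0,1]$ gives the uniform lottery, and $C=\{0,1\}$ gives a queue. The set $C=\{0\}\cup[p,1]$ gives a pool of people at risk, which grows with the quota while everyone else is exempt. For a benefit, $C=[0,q]\cup\{1\}$ gives a uniform lottery when supply is scarce and adds a guaranteed tier when it is plentiful. The last two are the forms that \cite{HBKL} associates with the draft and with hunting permits.

\xhdr{What is specific to perception}
Replacing $1+\pi_\theta$ by $2-\pi_\theta$ in the proof shows that each rule in Theorem~\ref{thm:binary} also uniquely \emph{maximizes} a total perceived benefit. The axioms therefore do not distinguish harms from benefits. The inverse S shape does: it places the gap next to $0$ for harms and next to $1$ for benefits. Evidence for probability weighting should be sought in this asymmetry.

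\section{Allocations of Several Levels of Harm}\label{sec:ranked}

By Proposition~\ref{prop:examples}(2), the equivalence of (a) and (c) fails for three outcomes. When outcomes are ranked, monotonicity restores the connection and leads to the rank-dependent form \eqref{eq:harm}. We write $\check w$ for the greatest convex function below $w$.

\begin{theorem}\label{thm:ranked}
Let the $d+1$ outcomes be ranked, and let $\Theta$ be countable.
\begin{enumerate}
\item For every consistent monotone rule $F$, there are priorities and weighting functions such that $F(P,r)$ minimizes $H$ for all populations, supplies and severities. Moreover, for each $j$, every minimizer has the same multiset of pairs $(\theta_i,X_i^j)$ as $F(P,r)$.
\item For any priorities and weighting functions, there is a consistent monotone rule $F$ such that, for all populations, supplies and severities,
\[
H(F(P,r))\le\min H+v_d\,\max_{\theta\in P}\,t_\theta\,\|w_\theta-\check w_\theta\|_\infty .
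\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $P$. Let $Y^j(R)$ be the vector of the $X_i^j$ under $F$, sorted within each type. If $R\le R'$, then $Y^j(R)\le Y^j(R')$. If also $R^j=R'^j$, the two vectors have equal sums and so coincide. Any two supplies with the same $R^j$ can be compared with the coordinatewise minimum of their vectors $R$, which again describes a supply. Thus $Y^j(R)$ depends only on $R^j$.

Let $F_0$ be the restriction of $F$ to supplies that use only outcomes $0$ and $d$. It is a consistent monotone rule for two outcomes. Comparing $R$ with $(R^j,\dots,R^j)$ shows that $Y^j(R)$ is the allocation $F_0(P,R^j)$. Take the priorities and weighting functions that Theorem~\ref{thm:binary} provides for $F_0$. In any allocation of $r$, the numbers $X_i^j$ form a two-outcome allocation of $R^j$. So $F$ minimizes each of the $d$ sums $\sum_it_{\theta_i}w_{\theta_i}(X_i^j)$ separately, and each sum has a unique minimizing multiset. Both claims follow.

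(2) We first treat two outcomes. Let $W_\theta=t_\theta w_\theta$ and $C_\theta=\{p:W_\theta(p)=\check W_\theta(p)\}$. This set is closed and contains $0$ and $1$, and $\check W_\theta$ is affine on each of its gaps. For real $\lambda$, the minimizers of $\check W_\theta(p)-\lambda p$ form an interval $[\alpha_\theta(\lambda),\beta_\theta(\lambda)]$ with endpoints in $C_\theta$. Let this interval be $\{0\}$ for $\lambda=-\infty$ and $\{1\}$ for $\lambda=\infty$. Then $\beta_\theta(\lambda)\le\alpha_\theta(\lambda')$ whenever $\lambda<\lambda'$.

Order the types. Call an allocation \emph{admissible} if there are $\lambda$ and $\theta$ such that
\begin{itemize}
\item people of each earlier type $\eta$ receive $\beta_\eta(\lambda)$;
\item people of each later type $\eta$ receive $\alpha_\eta(\lambda)$;
\item people of type $\theta$ follow the $C_\theta$-rule, with probabilities in $[\alpha_\theta(\lambda),\beta_\theta(\lambda)]$.
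\end{itemize}
Every supply has an admissible allocation. For $r=0$ and $r=n$, take $\lambda=-\infty$ and $\lambda=\infty$. Otherwise, take a Lagrange multiplier $\lambda$ for minimizing $\sum_i\check W_{\theta_i}(p_i)$ subject to $\sum_ip_i=r$. Then raise the types, one at a time, from $\alpha(\lambda)$ to $\beta(\lambda)$ until the total is $r$.

Any two admissible allocations to the same population are comparable position by position. To see this, compare first their values of $\lambda$, then their types $\theta$, and then the totals given to that type. So there is exactly one admissible allocation for each supply, and this defines a monotone rule $F_0$. It is consistent because parts of admissible allocations are admissible.

An admissible allocation minimizes $\sum_i\check W_{\theta_i}(p_i)$, and all but at most one person have $p_i\in C_{\theta_i}$. Since $\check W_\theta\le W_\theta$, its value of $\sum_iW_{\theta_i}(p_i)$ exceeds the minimum by at most $\max_{\theta\in P}\|W_\theta-\check W_\theta\|_\infty$.

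For $d$ levels, let $X_i^j$ be the probability of position $i$ in $F_0(P,R^j)$. These numbers are nonincreasing in $j$, so they define lotteries with supply $r$. The resulting rule is monotone. It is consistent because, at every level, a subgroup of positions remains sorted and receives an allocation selected by $F_0$. Multiplying the two-outcome bound by $v_j-v_{j-1}$ and summing over $j$ completes the proof.
\end{proof}

We say that $w$ is \emph{inverse S-shaped} if it is strictly concave on $[0,\ell]$ and strictly convex on $[\ell,1]$ for some $0<\ell<1$, and $w(p)<p$ for some $p$. Write $u_+=\max\{u,0\}$.

\begin{corollary}\label{cor:inverseS}
Suppose that there is one type, with priority $1$ and an inverse S-shaped weighting function $w$. Then $w(p)/p$ has a unique minimizer $p^*\in(0,1)$, and the following hold.
\begin{enumerate}
\item The rule
\begin{equation}\label{eq:explicit}
X_i^j=\min\big\{p^*,\,(R^j-(i-1)p^*)_+\big\}+\big(R^j/n-p^*\big)_+\qquad(i=1,\dots,n)
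\end{equation}
is consistent and monotone. For all severities, its perceived harm exceeds the minimum by at most $v_d\|w-\check w\|_\infty$.
\item For $d=1$, it is the only consistent continuous rule whose largest excess over the minimum, for $n$ people, is $o(n)$.
\item If $d=1$ and $w$ is differentiable on $(0,1)$, no consistent continuous rule attains the minimum for all $n$ and $r$.
\end{enumerate}
\end{corollary}

\subsection{Examples and Discussion}

\xhdr{A designated burden with a chance of reprieve}
Rule \eqref{eq:explicit} has a simple description. Line up the supply from the worst outcome to the mildest. Cut the worst $p^*$ fraction into $n$ consecutive equal slices, and give one slice to each person. Share the mildest $1-p^*$ fraction equally. Each person then bears a designated burden with probability $p^*$, and otherwise enters a common lottery over the mildest outcomes.

For Prelec's function $w(p)=\exp(-(-\ln p)^\alpha)$ with $0<\alpha<1$, differentiation gives $p^*=\exp(-\alpha^{1/(1-\alpha)})$. This is about $0.78$ when $\alpha=1/2$.

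\xhdr{Disagreement about severity and timing}
The rule uses only the ranking of outcomes. Policymakers who disagree about how much worse active duty is than reserve duty can adopt the same rule, and each obtains the stated guarantee. The outcomes may also be the dates on which a fixed harm occurs. If the policy is fixed and evaluated at the outset, one rule serves every decreasing discount function, including those with present bias.

\section{Conclusion and Future Directions}\label{sec:conclusion}

A consistent Lipschitz rule uses few tiers, for any number of outcomes and any population size. For one kind of harm and countably many types, consistency and continuity are equivalent to uniquely minimizing a sum of weighted probabilities. For ranked harms, consistency and monotonicity lead to rank-dependent weighting. These results explain why behavioral models and principles of fair division can recommend similar policies. They also locate the disagreement between probability weighting and equal treatment of equals, which lies in the gaps of the sets $C_\theta$.

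Several questions remain. We do not know whether continuity can replace the Lipschitz condition in Theorem~\ref{thm:tiers} when there are three or more outcomes. Our proof uses derivatives, and Proposition~\ref{prop:examples}(3) shows that some regularity is needed. We also have no complete description of the consistent Lipschitz rules in that setting.

Finally, our arguments use the behavior of a rule on arbitrarily large populations. Real institutions have bounded size and may be only approximately consistent. A quantitative version of the bound on tiers would make it easier to compare the theory with their policies.

{\small
\begin{thebibliography}{99}
\bibitem{AOK} S. Akiyama, M. Obara, and Y. Kawase. Optimal design of lottery with cumulative prospect theory. arXiv:2209.00822, 2022.
\bibitem{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1:225--245, 1976.
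\bibitem{BY} M. L. Balinski and H. P. Young. \emph{Fair Representation}. Yale University Press, 1982.
\bibitem{DS} C. De Lellis and E. Spadaro. Multiple valued functions and integral currents. \emph{Annali della Scuola Normale Superiore di Pisa}, 14, 2015. arXiv:1306.1188.
\bibitem{FO} K. Flores-Szwagrzak and L. P. {\O}sterdal. Rationalizing sharing rules. \emph{Games and Economic Behavior}, 154:97--118, 2025.
\bibitem{GRW} M. Ghossoub, Q. Ren, and R. Wang. Counter-monotonic risk allocations and distortion risk measures. arXiv:2407.16099, 2024.
\bibitem{HBKL} H. Heidari, S. Barocas, J. Kleinberg, and K. Levy. On modeling human perceptions of allocation policies with uncertain outcomes. arXiv:2103.05827, 2021.
\bibitem{Kaminski} M. M. Kaminski. Parametric rationing methods. \emph{Games and Economic Behavior}, 54:115--133, 2006.
\bibitem{LZ} R. Lev\'insk\'y and M. Zelen\'y. Asymmetric parametric division rules revisited. \emph{Economics Bulletin}, 40:109--116, 2020.
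\bibitem{MR} J. D. Moreno-Ternero and J. E. Roemer. Impartiality, priority, and solidarity in the theory of justice. \emph{Econometrica}, 74:1419--1427, 2006.
\bibitem{Prelec} D. Prelec. The probability weighting function. \emph{Econometrica}, 66:497--527, 1998.
\bibitem{Quiggin} J. Quiggin. A theory of anticipated utility. \emph{Journal of Economic Behavior and Organization}, 3:323--343, 1982.
\bibitem{Starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37:25--38, 1969.
\bibitem{Stovall} J. E. Stovall. Asymmetric parametric division rules. \emph{Games and Economic Behavior}, 84:87--110, 2014.
\bibitem{Sturmfels} B. Sturmfels. The geometry of $\mathcal A$-graded algebras. arXiv:alg-geom/9410032, 1994.
\bibitem{Young} H. P. Young. On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research}, 12:398--414, 1987.
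\end{thebibliography}
}

\appendix
\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:degree}}

\emph{Step 1: a Stokes identity.}
Let $U$ be a Lipschitz $Q$-valued map from an open subset of $\R^d$ to $\R^d$, and let $\omega$ be a smooth $(d-1)$-form on $\R^d$. We claim that, in the sense of distributions,
\begin{equation}\label{eq:stokes}
\mathrm d\Big(\sum_qu_q^*\omega\Big)=\sum_qu_q^*(\mathrm d\omega).
\end{equation}
This is a form of the boundary theorem \cite[Theorem~2.1]{DS}. We include a short proof.

The statement is local, and for $Q=1$ it follows by mollification. We use induction on $Q$. Let $\bar u$ be the mean of the $Q$ values and $\delta$ their diameter. Both are Lipschitz. Put $\chi(s)=\min\{1,(s-1)_+\}$, and let $U^\varepsilon$ have the values
\[
u_q^\varepsilon=\bar u+\chi(\delta/\varepsilon)\,(u_q-\bar u).
\]
The derivatives of the $u_q^\varepsilon$ are bounded uniformly in $\varepsilon$. Indeed, the derivative of $\chi(\delta/\varepsilon)$ is $O(1/\varepsilon)$ and vanishes where $\delta>2\varepsilon$, while $|u_q-\bar u|\le\delta$.

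Near a point with $\delta=0$, the map $U^\varepsilon$ consists of $Q$ copies of $\bar u$. Near a point with $\delta>0$, the values of $U$ separate into two clusters, so $U$ splits into two Lipschitz maps with fewer values. The same is then true of $U^\varepsilon$. By induction, \eqref{eq:stokes} holds for $U^\varepsilon$.

Now let $\varepsilon\to0$ along a sequence. Near each point with $\delta>0$, the map $U^\varepsilon$ eventually equals $U$. On the set where $\delta=0$, all branches of both maps have value $\bar u$ and, almost everywhere, derivative $D\bar u$. Dominated convergence gives \eqref{eq:stokes} for $U$.

\emph{Step 2: smooth $h$ supported in the interior of $\Delta$.}
Compare $\rho$ with a point obtained by moving its mass on outcome $j$ to another outcome. The hypotheses give a constant $K\ge1$ with $u_q^j(\rho)\le K\rho^j$ for all $q$ and $j$. So for some $\varepsilon>0$, the function $h$ vanishes on the whole segment from $\rho$ to $u_q(\rho)$ whenever $\min_j\rho^j\le2\varepsilon$.

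Replace $u_q$ by
\[
\tilde u_q=\rho+\chi\big(\min_j\rho^j/\varepsilon\big)\,(u_q-\rho).
\]
This does not change the integral in the lemma, and every $\tilde u_q$ is the identity near the boundary. Choose $\omega$ with $\mathrm d\omega=h\,\mathrm d\rho^1\wedge\dots\wedge\mathrm d\rho^d$. The form $\sum_q\tilde u_q^*\omega-Q\omega$ has compact support in the interior of $\Delta$, so its derivative integrates to zero. By \eqref{eq:stokes}, this is the required identity.

\emph{Step 3: continuous $h$.}
Take uniformly bounded functions as in Step 2 that converge to $h$ pointwise in the interior. The set where $u_q$ lies on the boundary contributes nothing. There some coordinate $u_q^j$ vanishes, so $\det Du_q=0$ almost everywhere on that set. Dominated convergence completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}

Fix $N\ge d+1$, and divide the people of $NP$ into $N$ blocks, each a copy of $P$. Apply the decomposition into branches to each type. This partitions $\Delta$ into countably many measurable pieces, on each of which $F(NP,Nn\rho)$ is given by Lipschitz functions $x_1(\rho),\dots,x_{Nn}(\rho)$, one for each person.

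Let $\sigma$ be a uniformly random type-preserving permutation, and give person $i$ the lottery $x_{\sigma(i)}$. Let $A_b$ be the resulting allocation to block $b$, and let $z_b$ be its supply. Expectations below are over $\sigma$, and derivatives are with respect to $\rho$.

For $1\le m\le N$, put
\[
u=\frac{z_1+\dots+z_m}{mn},\qquad h_m(\rho)=\bar g\big(F(mP,mn\rho)\big).
\]
The function $h_m$ is continuous. The multiset of values of $u$, over all $\sigma$, does not depend on how the people were labeled, and it is a Lipschitz function of $\rho$. If $\rho^j=0$, nobody can receive outcome $j$, so $u^j=0$. Lemma~\ref{lem:degree} therefore gives
\[
I(m)=(mn)^d\int_\Delta h_m=\int_\Delta\E\big[h_m(u)\,\det D(z_1+\dots+z_m)\big]\,d\rho .
\]

By consistency, the first $m$ blocks together receive $F(mP,mnu)$. So $h_m(u)$ is the average of $g(A_1)$ over all type-preserving reshufflings of the people in these blocks. Such reshufflings change neither the function $z_1+\dots+z_m$ nor the distribution of $\sigma$. Hence
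\[
I(m)=\int_\Delta\E\big[g(A_1)\,\det D(z_1+\dots+z_m)\big]\,d\rho .
\]
The determinant is linear in each row, so
\[
I(m)=\sum_{b\in\{1,\dots,m\}^d}c(b),\qquad
c(b)=\int_\Delta\E\big[g(A_1)\det(\nabla z_{b_1}^1,\dots,\nabla z_{b_d}^d)\big]\,d\rho .
\]
The numbers $c(b)$ are finite and do not depend on $m$. They are unchanged by permuting blocks $2,\dots,N$. Thus $c(b)$ depends only on the pattern of $b$, that is, on which coordinates equal $1$ and which coordinates equal each other.

A pattern with $e$ distinct values other than $1$ occurs exactly $(m-1)(m-2)\cdots(m-e)$ times. This count is valid for every $m\ge1$, and it is a polynomial of degree $e\le d$. So $I$ agrees with a polynomial of degree at most $d$ on $\{1,\dots,N\}$. That polynomial is determined by $I(1),\dots,I(d+1)$, and so it is the same for every $N$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

The first two parts use a version of the northwest-corner construction. Fix a finite triangulation of $\Delta$, an order on its vertices, and an order on the types. A supply for $n$ people can be written uniquely as $r=\sum_vn_vv$, where the $n_v\ge0$ sum to $n$ and are supported on the vertices of one simplex.

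Cover $[0,n]$ by consecutive intervals of lengths $n_v$, in the order of the vertices. Also give the people consecutive unit intervals, in the order of their types. Each person receives the mixture of vertices given by the overlaps with their own interval.

The numbers $n_v$ and the overlaps are continuous and piecewise linear in $r$, so the rule is Lipschitz. Deleting some people's intervals and closing up the spaces gives exactly this construction for the remaining people and their supply. So the rule is consistent.

(1) Use the triangulation consisting of $\Delta$ alone. Take $2d+1$ people of the first type and one person of each other type. Choose the supply so that the outcome intervals meet at $\frac32,\frac72,\dots,2d-\frac12$. The first type receives the $d+1$ sure outcomes and $d$ distinct mixtures. The other types add $\tau-1$ entries, for a total of $\tau+2d$. The two bounds of Theorem~\ref{thm:tiers} sum to at most this number, so both are tight.

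(2) We use the classical nonregular triangulation, whose six vertices also appear in \cite[Example~4.2]{Sturmfels}. Let $e_0,e_1,e_2$ be the sure outcomes, and let $b_j=(e_0+e_1+e_2+e_j)/4$, with indices modulo $3$. Take the triangle $b_0b_1b_2$, together with the triangles $e_je_{j+1}b_{j+1}$ and $e_jb_jb_{j+1}$.

Consider five people and the supply $e_j+4b_{j+1}=e_{j+1}+4b_j$. The rule gives $e_j$ to one person and $b_{j+1}$ to four. If this allocation were the unique minimizer of $\sum_iV(x_i)$, we would have
\[
V(e_j)+4V(b_{j+1})<V(e_{j+1})+4V(b_j).
\]
Summing over $j$ gives a contradiction.

(3) Let $\mathcal D=\{0\}\cup\{1,\frac12,\frac14,\dots\}$. Each of the first $n-1$ people in turn takes the largest element of $\mathcal D$ not exceeding the remaining supply. The last person takes the rest, which is at most $1$.

A list $p_1,\dots,p_n$ arises in this way exactly when each $p_i$ with $i<n$ is the largest element of $\mathcal D$ not exceeding $p_i+\dots+p_n$. Deleting people preserves this condition, so the rule is consistent. For $r=2/3$, it gives $p_i=2\cdot4^{-i}$ for $i<n$ and $p_n=\frac23\,4^{1-n}$. These are all distinct. By Lemma~\ref{lem:onetype}, the rule is not continuous. \qed

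\subsection{Proof of Lemma~\ref{lem:onetype}}

All people in this proof have type $\theta$. Let $C$ be the set of $c$ for which the pair $(c,c)$ is selected. It is closed and contains $0$ and $1$. For $n\ge2$ people, write $p_1(r)\le\dots\le p_n(r)$ for their probabilities.

\emph{Step 1: for $c\in C\cap(0,1)$, the quantity $p_1(r)+p_n(r)-2c$ has the sign of $r-nc$.}
If it vanishes, then consistency gives $p_1=p_n=c$, so $r=nc$. It is negative at $r=0$ and positive at $r=n$. The claim follows by continuity.

\emph{Step 2: no selected pair $(x,y)$ has $x<c<y$ with $c\in C$.}
Suppose that one does, and fix $c$. The selected pairs with $x\le c\le y$ form a compact set. Choose one that maximizes $\min\{c-x,\,y-c\}$. This maximum is positive. We have $x+y\ne2c$, because $(c,c)$ is selected. By the symmetry $p\mapsto1-p$, we may assume that $y-c>c-x$.

Place $(x,y)$ in the last two of $n$ positions. The supply is then at most $(n-1)x+1$, which is less than $nc$ for large $n$. By Step 1, $p_1+y<2c$. So the selected pair $(p_1,y)$ satisfies
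\[
c-p_1>y-c>c-x,
\]
contradicting the choice of $(x,y)$.

\emph{Step 3: for every selected pair $x\le y$, the interval $[x,y]$ meets $C$.}
Place the pair in the first and last of $n$ positions. Two of the $n$ people form a selected pair in $[x,y]$ at distance at most $1/(n-1)$. As $n\to\infty$, a subsequence of these pairs converges to a selected pair $(c,c)$.

Now consider a selected allocation for $n\ge2$ people. If all probabilities are equal, their value is in $C$. Otherwise, Step 2 shows that $(p_1,p_n)$ is contained in a gap $(a,b)$, and Step 3 shows that at most one person is inside that gap. In both cases the allocation is the one given by the $C$-rule. The case $n=1$ is immediate. \qed

\subsection{Proof of Lemma~\ref{lem:twotypes}}

(1) Let $G=(a,b)$. Consider one person of type $\theta$ and $N$ people of type $\eta$. Let $x(r)$ be the probability of the first person, and let $Y(r)=r-x(r)$ be the total of the others.

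Suppose that $x(s)\in G$. Add two people of type $\theta$, and place the allocation for $s$ so that $x(s)$ occupies the middle position of that type. By Lemma~\ref{lem:onetype}, the two new people receive $a$ and $b$. By consistency, replacing $x(s)$ by $a$ or by $b$ in the original allocation gives a selected allocation. Thus
\begin{equation}\label{eq:replace}
x\big(a+Y(s)\big)=a\quad\text{and}\quad x\big(b+Y(s)\big)=b\qquad\text{whenever }x(s)\in G.
\end{equation}

We claim that there are no supplies $r<r'$ with $x(r)=b$ and $x(r')=a$. If there were, we could shrink the interval so that $x\in G$ throughout $(r,r')$. Since $Y(r')-Y(r)>b-a$, there would be $s,s'\in(r,r')$ with $Y(s')-Y(s)=b-a$. Then $a+Y(s')=b+Y(s)$, and \eqref{eq:replace} would give $a=b$.

Now let $s,s'$ be any supplies with $x(s),x(s')\in G$. The claim and \eqref{eq:replace} give $a+Y(s')<b+Y(s)$, and hence
\begin{equation}\label{eq:width}
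Y(s')-Y(s)<1.
\end{equation}
Suppose that $(x_0,y)$ and $(x_0',y')$ are selected pairs of types $(\theta,\eta)$, with $x_0,x_0'\in G$ and $y<y'$. Placing the first pair with $y$ in the last position of type $\eta$ gives a supply $s$ with $x(s)\in G$ and $Y(s)\le Ny$. Placing the second with $y'$ in the first position gives $s'$ with $x(s')\in G$ and $Y(s')\ge Ny'$. For large $N$ this contradicts \eqref{eq:width}. So all such pairs have the same second coordinate, and consistency gives the statement for all populations.

(2) First take two people of different types $\theta$ and $\eta$, with probabilities $x(s)$ and $y(s)$ at supply $s$. Suppose that $s<s'$ and $x(s)>x(s')$. The interval $(x(s'),x(s))$ contains a nondegenerate interval $[\alpha,\beta]$ that lies either in a gap of $C_\theta$ or in the interior of $C_\theta$. By the intermediate value theorem, we may assume that $x(s)=\beta$ and $x(s')=\alpha$, still with $s<s'$.

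If $[\alpha,\beta]$ lies in a gap, then part (1) gives $y(s)=y(s')$. Hence $s>s'$, a contradiction.

If it lies in the interior of $C_\theta$, take $N$ people of type $\theta$ and one of type $\eta$. By the placement property, the two pairs occur in this population at supplies $r<r'$. Under the $C_\theta$-rule, if one person is at an interior point of $C_\theta$, then everyone is at that point. So
\[
N\beta+y(s)=r<r'=N\alpha+y(s'),
\]
which fails for large $N$. Thus $x$ is nondecreasing, and by symmetry so is $y$.

For two people of the same type, monotonicity follows from Lemma~\ref{lem:onetype}. Finally, suppose that in some population one position's probability falls as the supply rises. Then another position's probability rises. By consistency, these two positions give two selected allocations to the same two-person population, and these are not comparable. This contradicts the two-person case. \qed

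\subsection{Proof of Corollary~\ref{cor:inverseS}}

Strict concavity makes $w(p)/p$ strictly decreasing on $(0,\ell]$. Its minimum $\lambda$ is less than $1$, so it is attained in $[\ell,1)$. On $[\ell,1]$, the function $w(p)-\lambda p$ is nonnegative and strictly convex, so it has a single zero $p^*$.

The function equal to $\lambda p$ on $[0,p^*]$ and to $w$ on $[p^*,1]$ is convex and lies below $w$. It also lies above every other convex function below $w$, so it equals $\check w$. Hence $w=\check w$ exactly on $C^*=\{0\}\cup[p^*,1]$.

(1) With one type, the rule $F_0$ in the proof of Theorem~\ref{thm:ranked}(2) is the $C^*$-rule. Applying it at each level, with people listed in decreasing order of risk, gives \eqref{eq:explicit}.

(2) Every consistent continuous rule is a $C$-rule. Let $w_C$ equal $w$ on $C$ and be affine across each gap. For fixed $\rho$ and supply $n\rho$, the perceived harm per person under the $C$-rule tends to $w_C(\rho)$. The minimum per person tends to $\check w(\rho)$. Indeed, Jensen's inequality gives the lower bound, and the $C^*$-rule attains it in the limit.

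An excess of $o(n)$ therefore forces $w_C=\check w$. Then $C\subseteq C^*$. No gap of $C$ can meet $(p^*,1)$, where $\check w$ is strictly convex. Since $C$ is closed and contains $0$, we obtain $C=C^*$.

(3) By part (2), such a rule would be the $C^*$-rule. For two people, this rule selects $(\delta,p^*)$ for every $\delta\in(0,p^*)$. Both probabilities are interior, so optimality would require $w'(\delta)=w'(p^*)$ for all these $\delta$. This contradicts strict concavity on $[0,\ell]$. \qed

\end{document}
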